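\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{\textsc{A Sharp Threshold for the Weights in Two-Step Q-learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-step Q-learning adds an uncorrected off-policy step, with weight $\theta_k$, to the Q-learning target. The effect of these weights on the bias was left open. We determine it under synchronous sampling, optimizing over all deterministic step sizes and weights. Let $\beta$ be the discount factor and $h=1/(1-\beta)$. On Markov decision processes with bounded mixing time there is a threshold at the weight $-1/\beta$. If no weight lies below it, bias $\eps$ requires order $h^3/\eps^2$ sweeps, as for Q-learning. If a single weight may lie below it, order $h^2/\eps^2$ sweeps suffice up to logarithms, a rate that no estimator can improve. The schedule is explicit and does not depend on the behaviour policy. It removes the off-policy error by producing it twice, with opposite signs. For mixing time $\tau$ the bound is $\tau^2h^2/\eps^2$. It applies to every unichain model and to the smooth variant. The power of $\tau$ cannot be lowered, because without mixing every schedule needs order $h^4/\eps^2$ sweeps.
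\end{abstract}

\section{Introduction}
Q-learning \cite{watkins} estimates the optimal action values of a Markov decision process (MDP) by moving each entry of a table towards a sampled one-step target. It is slow when the discount factor $\beta$ is close to one, and it overestimates because it maximizes over noisy entries \cite{hasselt,leepowell}. The two defects are linked. A long horizon $h=1/(1-\beta)$ calls for large step sizes, these leave noise in the table, and the maximum turns the noise into bias.

Multi-step targets are a standard remedy, but with off-policy data they bring an error of their own \cite{rowland}. This error is usually controlled by importance sampling, by cutting traces, or by restricting the behaviour policy \cite{harutyunyan,munos,kozuno}. Vijesh and Shreyas \cite{tsql} proposed a simpler device. Their two-step Q-learning (TSQL) adds the target of the next transition, uncorrected, with a deterministic weight $\theta_k$. They proved almost sure convergence for suitably decaying weights in $[-1,1]$, observed gains in experiments, and asked how the choice of weights affects the bias in general. Their theorem leaves open whether any choice improves on well-tuned Q-learning.

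We answer this question for the synchronous recursion. Table \ref{tab} summarizes the answer. On mixing MDPs, weights in $[-1/\beta,\infty)$ gain at most logarithmic factors over Q-learning, whatever the step sizes (Theorem \ref{thm:threshold}). This range contains all the weights allowed in \cite{tsql}. One weight equal to $-1/\beta-\gamma$ saves a factor $h$ and reaches the statistical limit, at a cost polynomial in $\log(1/\gamma)$ (Theorem \ref{thm:upper}). Without mixing no weights help (Theorem \ref{thm:nomix}). On one-state problems, such as the roulette benchmark, the factor $h$ can already be saved with the weights allowed in \cite{tsql} (Theorem \ref{thm:roulette}).

\begin{table}[h]
\centering
\begin{tabular}{@{}lcc@{}}\toprule
\textbf{Method} & \textbf{Bounded mixing time} & \textbf{All MDPs}\\\midrule
Q-learning, best step sizes & $h^3/\eps^2$ & $h^4/\eps^2$\\
TSQL, best schedule with all $\theta_k\ge-1/\beta$ & $h^3/\eps^2$ & $h^4/\eps^2$\\
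TSQL, best schedule with arbitrary real $\theta_k$ & $h^2/\eps^2$ & $h^4/\eps^2$\\
Best estimator of any kind \cite{azar,wang} & $h^2/\eps^2$ & $h^3/\eps^2$\\\bottomrule
\end{tabular}
\vspace{0.1cm}
\caption{Sweeps needed for expected error $\eps\le1$, up to logarithms, in the worst case over MDPs and behaviour policies.}
\label{tab}
\end{table}

The mechanism is as follows. In a mixing MDP only the common level of the table converges slowly. A nonzero weight multiplies this level by a known factor, so the level can be learned in a short time, with small step sizes, and then scaled up. The weight also adds an error that depends nonlinearly on the MDP and on the behaviour policy. We do not estimate that error. We run the same pieces of the schedule twice and reverse the sign of the level in between, so that the two copies cancel. A reversal needs a weight below $-1/\beta$.

\subsection{Literature Review}
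Over all MDPs the minimax rate is $h^3/\eps^2$ samples per state-action pair \cite{azar}, and variance-reduced Q-learning attains it \cite{wainwright}. Li et al.\ \cite{li} proved that plain Q-learning has rate $h^4/\eps^2$ up to logarithms; see also \cite{monograph}. Theirs is the closest earlier lower bound, and it concerns constant and rescaled linear step sizes. We borrow its use of two identical actions, and prove the bound for every deterministic step-size sequence with no logarithmic loss. Our control of the noise adapts the total variance argument of \cite{azar,li}.

For mixing MDPs, Wang, Blanchet and Glynn \cite{wang} obtained the minimax rate $t_{\rm mix}h^2/\eps^2$, whose dependence on the mixing time is better than ours. That the constant direction is the slow one is classical. It underlies extrapolation in value iteration \cite{macqueen,bertsekas} and relative Q-learning \cite{devraj}. Those methods compute a common correction from the table and add it to all entries, which leaves the comparison of actions intact. The second step of TSQL distorts that comparison, and this is the difficulty we have to overcome. We know of no earlier proof that an uncorrected off-policy target improves the horizon dependence of Q-learning against all step sizes.

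The cancellation is analogous to Hahn's spin echo \cite{hahn}. Acceleration by a predetermined irregular schedule is also known for gradient descent \cite{silver}. Lemma \ref{lem:unichain} is a consensus argument in the style of \cite{moreau}; a related contraction for lazy Q-learning appears in \cite{lazy}.

Section II collects notation and tools, and Section III describes the schedule. Section IV proves the upper and lower bounds. Section V treats the roulette problem, and Section VI concludes.

\section{Preliminaries}
The MDP has finite state and action sets $S$ and $A$, transition probabilities $p(j|i,a)$ and discount factor $\beta\in[1/2,1)$. Rewards lie in $[0,1]$, may be random, and have means $c(i,a)$. Put $d=|S||A|$ and $h=1/(1-\beta)$. Policies are stationary and may be randomized. We write $\|\cdot\|$ for the maximum norm, $\spn(v)=\max v-\min v$, $x^+=\max(x,0)$, and $\one$ for the vector of ones. Squares, absolute values and inequalities of vectors are taken entrywise. Define
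\[
(MQ)(j)=\max_bQ(j,b),\quad (PV)(i,a)=\sum_jp(j|i,a)V(j),\quad
(P^\pi Q)(i,a)=\sum_{j,b}p(j|i,a)\pi(b|j)Q(j,b).
\]
The Bellman operator $HQ=c+\beta PMQ$ has fixed point $Q^*$, and $V^*=MQ^*$. The smooth operator $U$ is obtained by replacing $M$ with $(M_NQ)(j)=N^{-1}\log\sum_be^{NQ(j,b)}$.

\begin{lemma}\label{lem:secant}
For any tables $Q,Q'$ there is a policy $\pi$ such that $HQ-HQ'=\beta P^\pi(Q-Q')$ and
\[
\sum_b\pi(b|j)\big(MQ'(j)-Q'(j,b)\big)\le2\|Q-Q'\|+1\qquad\forall j\in S.
\]
The same holds for $U$ and $M_N$ when $N\ge\log|A|$.
\end{lemma}
\begin{proof}
The number $MQ(j)-MQ'(j)$ lies between the values of $(Q-Q')(j,\cdot)$ at a maximizer of $Q'(j,\cdot)$ and at a maximizer of $Q(j,\cdot)$. Mix these two actions. Both are $2\|Q-Q'\|$-optimal for $Q'$. For $M_N$, average the softmax distribution along the segment from $Q'$ to $Q$. At each point of the segment, $M_N$ exceeds the softmax mean by at most $\log|A|/N$.
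\end{proof}

For $1\le\tau\le h$, let $\cM(\tau)$ be the class of MDPs such that
\begin{equation}\label{eq:mix}
\spn\Big(\prod_{t=1}^k\big[(1-\alpha)I+\alpha\beta P^{\pi_t}\big]v\Big)\le2e^{-\alpha k/\tau}\spn(v)
\end{equation}
for all $\alpha\in(0,1/2]$, all $k$ and $v$, and all policies $\pi_1,\dots,\pi_k$. We call $\tau$ a mixing time. The class $\cM(h)$ contains every MDP. If any two distributions $p(\cdot|i,a)$ are within total variation distance $\rho$, one may take $\tau=1/(1-\beta\rho)$. An MDP is unichain if each deterministic policy has a single recurrent class.

\begin{lemma}\label{lem:unichain}
A unichain MDP satisfies \eqref{eq:mix} with a finite $\tau$ that depends on $p$ but not on $\beta$.
\end{lemma}
\begin{proof}
Each factor in \eqref{eq:mix} is a scalar in $(0,1]$ times $(1-\alpha')I+\alpha'P^{\pi_t}$, with $\alpha'\in[\alpha/2,\alpha]$. So we may take $\beta=1$. Let $q$ be the least positive transition probability divided by $|A|$, and let $\min v=0$, $\max v=1$. Maintain sets $X_0,X_1$ covering $S\times A$, with $v\ge\delta$ on $X_1$ and $1-v\ge\delta$ on $X_0$. Initially $\delta=1/2$.

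If neither set is everything, their complements are disjoint and nonempty. Each $\pi_t$ gives probability at least $1/|A|$ to the actions of some deterministic policy, under which the complements cannot both be closed. Hence, at each step, some pair outside one of the sets enters that set with probability at least $q$. In $k=\lceil1/\alpha\rceil$ steps the same pair does so at least $k/d$ times. Since $(1-\alpha)^k\ge1/8$, this pair can then be added to the set, with $\delta$ replaced by $q\delta/(8d)$. After at most $d$ such stages one set is everything. Thus every $d\lceil1/\alpha\rceil$ steps contract the span by $1-\delta_*$, where $\delta_*=\frac12(q/(8d))^d$. This gives \eqref{eq:mix} with $\tau=2d/\delta_*$.
\end{proof}

We use the following form of Freedman's inequality, which follows from $e^x\le1+x+x^2$ for $|x|\le1$.

\begin{lemma}[\cite{freedman}]\label{lem:freedman}
Let $X_1,\dots,X_k$ be martingale differences with $|X_t|\le b$, and let $\mathcal V$ be the sum of their conditional variances. For fixed $0<\eta\le1/b$ and $x>0$, we have $|\sum_tX_t|\le\eta\mathcal V+x/\eta$ with probability at least $1-2e^{-x}$.
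\end{lemma}

\section{Proposed Algorithm}
A \emph{schedule} is a deterministic sequence $(\alpha_k,\theta_k)\in[0,1]\times\mathbb R$, $0\le k<n$. Start from $Q_0=0$. In sweep $k$, for each pair $(i,a)$, draw a reward $c'$ and a next state $j$. Then draw an action at $j$ from the behaviour policy $\mu$, and observe $c''$ and $j'$. The TSQL update \cite{tsql} is
\begin{equation}\label{eq:tsql}
Q_{k+1}(i,a)=(1-\alpha_k)Q_k(i,a)+\alpha_k\Big(c'+\beta MQ_k(j)+\beta\theta_k\big(c''+\beta MQ_k(j')\big)\Big).
\end{equation}
Zero weights give Q-learning. Adding $x\one$ to $Q_k$ adds $m_kx\one$ to $Q_{k+1}$, where
\begin{equation}\label{eq:mult}
m_k=1-\alpha_k+\alpha_k\beta g_k,\qquad g_k=1+\beta\theta_k .
\end{equation}
The \emph{multiplier} of a run of sweeps is the product of its $m_k$. Put $\Phi_k=\prod_{t=k}^{n-1}m_t$, with $\Phi_n=1$.

We keep the update \eqref{eq:tsql} and design only the schedule. Given $\tau\in[1,h]$ and $\eps,\gamma\in(0,1]$, set
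\[
\ell=\Big\lceil C_1\log\frac{2dh}{\gamma\eps}\Big\rceil,\qquad
r=\Big\lceil\frac{\ell^5\tau^2h^2}{\eps^2}\Big\rceil,\qquad
\alpha=\frac\tau r,\qquad \vartheta=\frac1{8\tau},
\]
where $C_1$ is a large absolute constant. A \emph{window} is $r$ sweeps with step size $\alpha$, and a \emph{period} is $\ell$ windows. A period with weight $\theta$ has multiplier $\Pi(\theta)=(1-\alpha/h+\alpha\beta^2\theta)^{\ell r}$. When $h>4\tau\ell$, define $w$, $K$ and $\theta_\pm\in[-\vartheta,\vartheta]$ by
\begin{equation}\label{eq:cal}
w=\Pi(0),\qquad K=\frac1{1-w},\qquad \Pi(\theta_+)=\frac Kw,\qquad \Pi(\theta_-)=\frac{(\beta^2\gamma w^2)^{-1/\ell}}K .
\end{equation}
The schedule is built from four blocks.
\begin{itemize}
\item $\mathsf W$ (wait) is one period with weight $0$. Its multiplier is $w$.
\item $\mathsf G$ (grow) is one period with weight $\theta_+$, followed by $\mathsf W$. Its multiplier is $K$.
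\item $\mathsf D$ (damp) is $\ell$ periods with weight $\theta_-$, followed by $\mathsf W$. Its multiplier is $m_{\mathsf D}=w\Pi(\theta_-)^\ell$.
\item $\mathsf R$ (reverse) is one sweep with step size $1$ and weight $-1/\beta-\gamma$, called the \emph{reversal}, followed by $\mathsf W$. Its multiplier is $m_{\mathsf R}=-\beta^2\gamma w$.
\end{itemize}

\begin{algorithm}[h]
\caption{TSQL with one reversal}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE Discount factor $\beta$, mixing time bound $\tau$, accuracy $\eps$, parameter $\gamma$.
\STATE Set $Q_0=0$.
\IF{$h\le4\tau\ell$}
\STATE Run \eqref{eq:tsql} through $\lceil h/\tau\rceil$ copies of $\mathsf W$.
\ELSE
\STATE Run \eqref{eq:tsql} through $\mathsf W$, then $\mathsf D$, then $\ell$ copies of $\mathsf G$.
\STATE Continue through $\mathsf R$.
\STATE Continue through $\mathsf D$, then $\mathsf W$, then $\mathsf G$.
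\ENDIF
\RETURN the last table $Q_n$.
\end{algorithmic}
\end{algorithm}

\textbf{Assumption 1:} The policy $\mu$ is fixed, but arbitrary and unknown. Samples are independent across pairs and sweeps.

\begin{remark}
Theorem \ref{thm:upper} does not use independence across pairs. A sweep may therefore be taken from a single trajectory of $\mu$ that visits every pair infinitely often. Freeze the table, wait until all pairs have appeared, and use the two transitions that follow the first visit to each.
\end{remark}

\begin{remark}
The smooth algorithm S-TSQL is \eqref{eq:tsql} with $M_N$ in place of $M$.
\end{remark}

\section{Main Results and Convergence Analysis}
The letter $C$ denotes absolute constants that may change from line to line and do not depend on $C_1$. Throughout, $C_1$ is taken large enough. The conditional mean of \eqref{eq:tsql} is the map
\[
F_kQ=(1-\alpha_k)Q+\alpha_k(I+\beta\theta_kP^\mu)HQ,
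\]
and we write $F_{k:t}=F_{t-1}\circ\dots\circ F_k$. By Lemma \ref{lem:secant}, $F_kQ-F_kQ'=J_k(Q-Q')$ for some policy $\pi_k$, where
\begin{equation}\label{eq:J}
J_k=J_k^0+\alpha_k\beta^2\theta_kP^\mu P^{\pi_k},\qquad J_k^0=(1-\alpha_k)I+\alpha_k\beta P^{\pi_k}.
\end{equation}
Both the random recursion and the mean recursion satisfy
\begin{equation}\label{eq:growth}
\|Q_{k+1}\|\le(1+\alpha_k|\theta_k|)\|Q_k\|+\alpha_k(1+|\theta_k|).
\end{equation}
We first check that the schedule is well defined and stable.

\begin{lemma}\label{lem:cal}
Let $h>4\tau\ell$. Then $\theta_\pm\in[-\vartheta,\vartheta]$ satisfying \eqref{eq:cal} exist, and
\[
4\le K\le\frac{2h}{\tau\ell},\qquad m_{\mathsf D}\le2^{-\ell},\qquad m_{\mathsf D}m_{\mathsf R}K^\ell=-1,\qquad \max_k|\Phi_k|\le K.
\]
\end{lemma}
\begin{proof}
With $x=\tau\ell/h<1/4$ we have $1-x\le w\le e^{-x}$, which gives the bounds on $K$. For large $\ell$ we have $\beta^2\vartheta-1/h\ge1/(10\tau)$. Hence $\Pi(\vartheta)\ge1.1^\ell$ and $\Pi(-\vartheta)\le1.1^{-\ell}$. The values required in \eqref{eq:cal} satisfy $1<K/w\le2h$ and $1/h\le\Pi(\theta_-)\le2/K\le1/2$, so they are attained. The two claims about $m_{\mathsf D}$ follow.

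Now read the schedule backwards. Across the last $\mathsf G$, the number $|\Phi_k|$ goes from $1$ to $w$ and then up to $K$. It decreases across $\mathsf W,\mathsf D,\mathsf R$ to $wK^{1-\ell}$. Across the $\ell$ copies of $\mathsf G$ its largest value is $wK$, and afterwards it decreases.
\end{proof}

\begin{lemma}\label{lem:stab}
Let the MDP belong to $\cM(\tau)$. For Algorithm 1, and for any number of copies of $\mathsf W$,
\begin{equation}\label{eq:span}
\spn(F_{k:t}Q-F_{k:t}Q')\le Ce^{-(t-k)/(2r)}\spn(Q-Q'),\qquad
\spn(F_{k:t}Q)\le C(\spn(Q)+\tau).
\end{equation}
Also $\spn(Q^*)\le C\tau$. For Algorithm 1 with $h>4\tau\ell$,
\begin{equation}\label{eq:lip}
\|F_{k:n}Q-F_{k:n}Q'\|\le CK\|Q-Q'\|,
\end{equation}
and the factor improves to $CK2^{-\ell}$ when sweep $k-1$ is the reversal.
\end{lemma}
\begin{proof}
Expand a product of $u$ matrices \eqref{eq:J} that does not contain the reversal. The second summand of each factor multiplies spans by at most $\alpha\vartheta=1/(8r)$. A term with $q$ such summands contains at most $q+1$ runs of matrices $J^0$. By \eqref{eq:mix}, the product multiplies spans by at most
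\[
\sum_q\binom uq2^{q+1}e^{-(u-q)/r}(8r)^{-q}=2\Big(e^{-1/r}+\frac1{4r}\Big)^u\le2e^{-u/(2r)}.
\]
The reversal multiplies spans by at most $4$. This proves the first bound in \eqref{eq:span}. For the second, write $F_kQ=J_kQ+F_k0$, use $\|F_k0\|\le\alpha_k(1+|\theta_k|)$, and sum a geometric series. The mean recursion with zero weights converges from $0$ to $Q^*$, so $\spn(Q^*)\le C\tau$.

Next, write
\[
J_t=(1-\alpha_t)I+\alpha_t\beta g_tP^{\pi_t}+\alpha_t\beta^2\theta_t(P^\mu-I)P^{\pi_t}.
\]
In every sweep $g_t\ge0$ or $\alpha_t=1$. Hence $\|J_tv\|\le|m_t|\,\|v\|+\alpha_t|\theta_t|\spn(v)$. For $v_t=F_{k:t}Q-F_{k:t}Q'$, Lemma \ref{lem:cal} gives
\[
\|v_n\|\le|\Phi_k|\,\|v_k\|+K\sum_{t=k}^{n-1}\alpha_t|\theta_t|\spn(v_t).
\]
The sum is at most $C\spn(v_k)$ by \eqref{eq:span}, which proves \eqref{eq:lip}. Just after the reversal, $|\Phi_k|=w^2m_{\mathsf D}K\le K2^{-\ell}$. Moreover the weights then vanish for a whole period, during which the span shrinks by a factor $2e^{-\ell}$. This gives the improved bound.
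\end{proof}

The next lemma contains the cancellation of the off-policy error.

\begin{lemma}\label{lem:echo}
Let the MDP belong to $\cM(\tau)$ and let $h>4\tau\ell$. Then $\|F_{0:n}0-Q^*\|\le Ch^2e^{-\ell/2}$ for every $\mu$.
\end{lemma}
\begin{proof}
Identify each block with its mean map. The block $\mathsf W$ fixes $Q^*$ and shrinks spans of differences by a factor $2e^{-\ell}$. Every block $\mathsf B$ ends with $\mathsf W$, so Lemma \ref{lem:stab} gives $\spn(\mathsf BQ^*-Q^*)\le C\tau e^{-\ell}$. Let $b_{\mathsf B}$ be any entry of $\mathsf BQ^*-Q^*$, and let $m_{\mathsf B}$ be the multiplier. For every real $x$,
\begin{equation}\label{eq:affine}
\|\mathsf B(Q^*+x\one)-Q^*-(m_{\mathsf B}x+b_{\mathsf B})\one\|\le C\tau e^{-\ell},
\end{equation}
because the left side does not depend on $x$. Here $b_{\mathsf W}=0$, while $b_{\mathsf G},b_{\mathsf D},b_{\mathsf R}$ depend on the MDP and on $\mu$. Similarly, $\mathsf W0$ is within $C\tau e^{-\ell}$ of $Q^*+x_0\one$ for some $|x_0|\le h$.

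Follow $x_0$ through the scalar maps $x\mapsto m_{\mathsf B}x+b_{\mathsf B}$. Let $\bar x=b_{\mathsf G}/(1-K)$, so that $\mathsf G$ acts as $x\mapsto\bar x+K(x-\bar x)$. After $\mathsf D$ and $\ell$ copies of $\mathsf G$ we are at
\[
x_1=\bar x+K^\ell(m_{\mathsf D}x_0+b_{\mathsf D}-\bar x).
\]
Apply $\mathsf R$ and then $\mathsf D$. Since $m_{\mathsf D}m_{\mathsf R}K^\ell=-1$, the two copies of $b_{\mathsf D}$ cancel:
\[
x_2=m_{\mathsf D}(m_{\mathsf R}x_1+b_{\mathsf R})+b_{\mathsf D}=\bar x+\zeta,\qquad \zeta=m_{\mathsf D}(m_{\mathsf R}\bar x+b_{\mathsf R}-x_0).
\]
Apply $\mathsf W$ and then $\mathsf G$. Since $K(1-w)=1$, the unknown $\bar x$ cancels as well:
\[
x_3=\bar x+K(wx_2-\bar x)=Kw\zeta .
\]
By \eqref{eq:growth}, $|b_{\mathsf R}|\le Ch$ and $|\bar x|\le|b_{\mathsf G}|\le Che^{\ell/8}$. Hence $|x_3|\le CKh2^{-\ell}e^{\ell/8}\le Ch^2e^{-\ell/2}$.

There are $\ell+6$ blocks. By \eqref{eq:lip}, the error \eqref{eq:affine} made at the end of each changes the final table by at most $CK\tau e^{-\ell}$. These changes sum to at most $Che^{-\ell}$.
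\end{proof}

We control the noise one window at a time. Put
\begin{equation}\label{eq:kappa}
\kappa=\ell\sqrt{\alpha\tau^3}\le\frac{\eps\tau}{h\ell^{3/2}}\le\ell^{-3/2}.
\end{equation}

\begin{lemma}\label{lem:window}
Fix an absolute constant $C_0$. Run one window with weights $|\theta_k|\le\vartheta$ from any table $Q_0$ with $\spn(Q_0)\le C_0\tau$, and let $\bar Q_k=F_{0:k}Q_0$. Then $\|Q_r-\bar Q_r\|\le C\kappa$ with probability at least $1-2rde^{-\ell^2}$.
\end{lemma}
\begin{proof}
Adding a constant to $Q_0$ does not change $Q_k-\bar Q_k$, so assume $\|Q_0\|\le C_0\tau$. By \eqref{eq:growth}, all $Q_k$ and $\bar Q_k$ are then bounded by $C\tau$. So is $\Gamma=\max_{k\le r}\|Q_k-\bar Q_k\|$. Put $\bar V_k=M\bar Q_k$ and $\sigma_k^2=P(\bar V_k^2)-(P\bar V_k)^2$. Let $\xi_k$ be the sampled target in \eqref{eq:tsql} minus its conditional mean. Starting from zero, define
\[
Z_{k+1}=(1-\alpha)Z_k+\alpha\xi_k,\qquad \Sigma_{k+1}=(1-\alpha)\Sigma_k+\alpha\beta\sigma_k^2 .
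\]
The sampled target differs from $\beta\bar V_k(j)$ by at most $C+\|Q_k-\bar Q_k\|$. Thus $|\xi_k|\le C\tau$, and its conditional variance is at most $2\beta\sigma_k^2+C\tau(1+\Gamma)$. Apply Lemma \ref{lem:freedman} to each entry of each $Z_k$, with $b=C\alpha\tau$, $\eta=\ell/\sqrt{\alpha\tau}$ and $x=\ell^2$. This is allowed because $\eta b\le C\kappa\le1$. With the stated probability,
\begin{equation}\label{eq:Z}
|Z_k|\le\nu\Sigma_k+C\kappa(1+\Gamma)/\tau\quad\forall k\le r,\qquad\text{where }\nu=2\kappa/\tau^2 .
\end{equation}
We work on this event. Let $\pi_k$ be the policy of Lemma \ref{lem:secant} for $Q=Q_k$ and $Q'=\bar Q_k$. By \eqref{eq:J}, the vector $\Delta_k=Q_k-\bar Q_k-Z_k$ satisfies
\begin{equation}\label{eq:Delta}
|\Delta_{k+1}|\le J_k^0|\Delta_k|+\alpha\beta P^{\pi_k}|Z_k|+\alpha\vartheta\Gamma .
\end{equation}
The target of the mean recursion is within $C$ of $\beta P\bar V_k$. Its square is therefore at most $\beta P(\bar V_k^2)-\beta\sigma_k^2+C\tau$. Lemma \ref{lem:secant} gives $P(\bar V_k^2)\le P^{\pi_k}(\bar Q_k^2)+C\tau(1+\Gamma)$. By convexity of the square, $\psi_k=\bar Q_k^2+\Sigma_k$ satisfies
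\begin{equation}\label{eq:psi}
\psi_{k+1}\le J_k^0\psi_k-\alpha\beta P^{\pi_k}\Sigma_k+C\alpha\tau(1+\Gamma).
\end{equation}
Put $u_k=|\Delta_k|+\nu\psi_k$. When we combine \eqref{eq:Z}--\eqref{eq:psi}, the terms $P^{\pi_k}\Sigma_k$ cancel:
\[
u_{k+1}\le J_k^0u_k+C\alpha\kappa(1+\Gamma)/\tau+\alpha\vartheta\Gamma .
\]
The matrix $J_k^0$ is substochastic, $\|u_0\|\le C\kappa$, and $\alpha r=\tau$. Hence $\|u_k\|\le C\kappa(1+\Gamma)+\Gamma/8$. Since $\Sigma_k\le C\tau^2$, we also have $\|Z_k\|\le C\kappa(1+\Gamma)$. Therefore $\Gamma\le C\kappa(1+\Gamma)+\Gamma/8$, and \eqref{eq:kappa} yields $\Gamma\le C\kappa$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\tau\in[1,h]$ and $\eps,\gamma\in(0,1]$. Algorithm 1 performs
\[
n\le C\ell^7\,\frac{\tau^2h^2}{\eps^2}
\]
sweeps. At most one of its weights lies outside $[-1/8,1/8]$, and that weight is $-1/\beta-\gamma$. For every MDP in $\cM(\tau)$ and every behaviour policy,
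\[
E\|Q_n-Q^*\|\le\eps .
\]
Q-learning reaches the same accuracy after $\lceil h/\tau\rceil$ periods, that is, after at most $C\ell^6\tau h^3/\eps^2$ sweeps.
\end{theorem}
\begin{proof}
Cut the schedule at times $0=k_0<k_1<\cdots$ into windows, with the reversal as a separate piece. Let $R_i=Q_{k_{i+1}}-F_{k_i:k_{i+1}}Q_{k_i}$. At every cutting time $t$,
\begin{equation}\label{eq:tele}
Q_t-F_{0:t}0=\sum_{i:\,k_{i+1}\le t}\big[F_{k_{i+1}:t}Q_{k_{i+1}}-F_{k_{i+1}:t}(Q_{k_{i+1}}-R_i)\big].
\end{equation}
Suppose that $\|R_i\|\le1$ for all windows before $t$. Up to the reversal, \eqref{eq:span} and \eqref{eq:tele} give $\spn(Q_t)\le C\tau$. The error of the reversal is at most $4(1+\spn(Q_{k_i}))\le C\tau$. A second use of \eqref{eq:span} and \eqref{eq:tele} now gives $\spn(Q_t)\le C_0\tau$ after the reversal too, with an absolute $C_0$. So Lemma \ref{lem:window} applies to the next window, conditionally on the past, and gives an error at most $C\kappa\le1$. By induction, outside an event of probability $2nde^{-\ell^2}$, every window has error at most $C\kappa$ and the reversal has error at most $C\tau$.

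Let $h>4\tau\ell$. There are $(4\ell+7)\ell$ windows, which gives the bound on $n$. Outside the exceptional event, \eqref{eq:tele} and Lemmas \ref{lem:cal}--\ref{lem:echo} give
\[
\|Q_n-Q^*\|\le Ch^2e^{-\ell/2}+CK\ell^2\kappa+CK2^{-\ell}\tau\le Ch^2e^{-\ell/2}+C\eps/\sqrt\ell\le\eps/2 .
\]
Only $3\ell+1$ periods have a nonzero weight, so \eqref{eq:growth} gives $\|Q_n\|\le Cne^{\ell^2/2}$ surely. Since $n,d,h,1/\eps\le e^{C\ell}$, the exceptional event adds at most $\eps/2$ to the expectation.

With zero weights, the mean map of a window contracts $\|\cdot\|$ by $e^{-\tau/h}$, and $\|Q_n\|\le h$ surely. After $\lceil h/\tau\rceil$ periods, \eqref{eq:tele} bounds the error outside the exceptional event by $he^{-\ell}+C\kappa h/\tau\le\eps/2$. This proves the last claim. It also covers Algorithm 1 when $h\le4\tau\ell$.
\end{proof}

\begin{theorem}
Let $N\ge\log|A|$. Theorem \ref{thm:upper} holds for S-TSQL, with $Q^*$ replaced by the fixed point of $U$.
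\end{theorem}
\begin{proof}
The map $M_N$ is monotone, commutes with adding constants, satisfies Lemma \ref{lem:secant}, and obeys $M\le M_N\le M+1$. The proofs above use only these properties. The bounds on $\|F_k0\|$, on the fixed point, and on the last term of \eqref{eq:growth} at most double.
\end{proof}

\begin{remark}
No estimator improves the order $h^2/\eps^2$. Take one state, one action and a Bernoulli reward with mean $c$. Then $Q^*=hc$, and $n$ sweeps reveal $2n$ coin tosses.
\end{remark}

We now turn to lower bounds. They hold even for the \emph{bias}
\[
\max_i\big|E[MQ_n(i)]-V^*(i)\big|,
\]
which is at most $E\|Q_n-Q^*\|$. Fix arbitrary step sizes in $[0,1]$ and any numbers $g_k\ge0$. Define $m_k=1-\alpha_k+\alpha_k\beta g_k$ and $\Phi_k$ as before. For $k<n$ put
\[
\lambda_k=\alpha_k\Phi_{k+1},\qquad \omega_k=\beta g_k\lambda_k,\qquad\text{and let}\quad \omega_n=1,\qquad \av x=\sum_{k=0}^n\omega_kx_k .
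\]
All these coefficients are nonnegative. The \emph{filter} $\tilde x$ of a sequence $x$ is defined by $\tilde x_0=0$ and $\tilde x_{k+1}=(1-\alpha_k)\tilde x_k+\alpha_kx_k$. Explicitly, $\tilde x_k=\sum_{t<k}a_{kt}x_t$ with $a_{kt}=\alpha_t\prod_{t<u<k}(1-\alpha_u)$. Since $\Phi_k=\omega_k+(1-\alpha_k)\Phi_{k+1}$, summation by parts gives
\begin{equation}\label{eq:parts}
\av x=\Phi_0x_0+\sum_{k<n}\Phi_{k+1}\big(x_{k+1}-(1-\alpha_k)x_k\big),\qquad \av{\tilde x}=\sum_{k<n}\lambda_kx_k .
\end{equation}
Unrolling a scalar recursion that starts at $q_0=0$ shows that
\begin{equation}\label{eq:unroll}
q_{k+1}=(1-\alpha_k)q_k+\alpha_k\big(f_k+\beta g_k(q_k+x_k)\big)\ \ \forall k<n
\quad\Longrightarrow\quad q_n+x_n=\sum_{k<n}\lambda_kf_k+\av x .
\end{equation}
The next lemma says that if the multipliers are bounded, much of the weight falls on times when the filter remembers few samples.

\begin{lemma}\label{lem:blocks}
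Suppose that $\Phi_k\le\Lambda$ for all $k$, that $\sum_k\lambda_k\ge h/4$, and that $h\ge48\Lambda$. Then there is a set $T$ of times with $\sum_{k\in T}\omega_k\ge h/8$ such that each $k\in T$ has an interval $I_k=\{k',\dots,k-1\}$ with
\[
|I_k|\le\frac{384\Lambda n}h,\qquad \sum_{t\in I_k}a_{kt}\ge\frac12,\qquad \sum_{t<k'}\alpha_t\ge\frac h{192\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $k_0=0$. Let $k_{i+1}$ be the least $k\le n$ with $\prod_{k_i\le t<k}(1-\alpha_t)\le1/2$, as long as one exists. This cuts $\{0,\dots,n\}$ into intervals $B_i$ starting at $k_i$. Each interval except the last has $\sum_{t\in B_i}\alpha_t\ge1/2$. Also
\[
\Lambda\ge\Phi_{k_i}=\sum_{k\ge k_i}\omega_k\prod_{k_i\le t<k}(1-\alpha_t)\ge\frac12\sum_{k\in B_i}\omega_k .
\]
Put $u=\lfloor h/(48\Lambda)\rfloor\ge h/(96\Lambda)$. Discard $B_0,\dots,B_u$, and discard every $B_i$ with $|B_{i-1}|+|B_i|>4n/u$. At most $3u$ intervals are discarded, with total weight at most $h/8$. By \eqref{eq:parts}, $\sum_k\omega_k=\Phi_0+\sum_k\lambda_k\ge h/4$. Let $T$ be the union of the remaining intervals, and take $k'=k_{i-1}$ for $k\in B_i$.
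\end{proof}

\begin{theorem}\label{thm:threshold}
There are absolute constants $\tau_0,h_0,c_0>0$ with the following property. Let $h\ge h_0$ and $\eps\in(0,1]$. Suppose that a schedule has $\theta_k\ge-1/\beta$ for all $k$. Suppose also that its bias is at most $\eps$ for every behaviour policy and every MDP in $\cM(\tau_0)$ with two states and three actions. Then
\[
n\ge c_0h^3/\eps^2 .
\]
\end{theorem}
\begin{proof}
Take $g_k=1+\beta\theta_k$, which is nonnegative by hypothesis.

\emph{Step 1: four test problems.} The states are $0$ and $1$, and $\mu$ always plays action $3$. At state $1$, all actions lead to state $0$, with rewards $(1,1,0)$. At state $0$ the four MDPs are as follows.
\begin{enumerate}
\item[(a)] All actions stay at $0$, with rewards $(1,1,0)$.
\item[(b)] All actions stay at $0$, with rewards $(1,1,1)$.
\item[(c)] As in (b), except that action $2$ leads to state $1$.
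\item[(d)] All actions stay at $0$. The rewards are $1/2$, a fair coin in $\{0,1\}$, and $0$.
\end{enumerate}
They are unichain, so Lemma \ref{lem:unichain} supplies $\tau_0$. The value $V^*(0)$ is $h$ in (a)--(c) and $h/2$ in (d).

In each case put $q_k=Q_k(0,1)$. Action $3$ never exceeds action $1$, so $MQ_k(0)=q_k+(Q_k(0,2)-q_k)^+$. The difference $Q_k(0,2)-q_k$ is zero in (a) and (b). In (c) we have $MQ_k(1)=q_k$, so the difference is the sequence
\begin{equation}\label{eq:y}
y_0=0,\qquad y_{k+1}=(1-\alpha_k)y_k+\alpha_k(1-g_k-\beta y_k^+).
\end{equation}
In (d) it is $X_k=\frac12\sum_{t<k}a_{kt}\epsilon_t$, with independent random signs $\epsilon_t$. By \eqref{eq:unroll}, the four values of $MQ_n(0)$ are
\[
\sum_k\lambda_k,\qquad \sum_k\lambda_kg_k,\qquad \sum_k\lambda_kg_k+\av{y^+},\qquad \frac12\sum_k\lambda_k+\av{X^+}.
\]
Let $z$ be the filter of $g-1$, and let $s_k=(\sum_ta_{kt}^2)^{1/2}$. Khintchine's inequality gives $EX_k^+\ge s_k/(4\sqrt3)$. The hypothesis on the bias therefore implies
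\begin{equation}\label{eq:four}
\sum_k\lambda_k\ge h-\eps,\qquad |\av z|\le2\eps,\qquad \av{y^+}\le2\eps,\qquad \av s\le C\eps .
\end{equation}
We have $s_k\le1$ and $s_{k+1}^2=(1-\alpha_k)^2s_k^2+\alpha_k^2$, so $s_{k+1}-(1-\alpha_k)s_k\ge\alpha_k^2/2$. By \eqref{eq:parts},
\begin{equation}\label{eq:sq}
\sum_k\Phi_{k+1}\alpha_k^2\le C\eps .
\end{equation}

\emph{Step 2: $\av{z^+}\le C\eps$.} Put $x_k=\min(y_k^+,1/2)$. Since $y_k\le1$, we have $y_k^+\le2x_k$. We claim that
\begin{equation}\label{eq:x}
x_{k+1}^2-(1-\alpha_k)x_k^2\ge\alpha_kx_k\big(\tfrac12-2g_k\big)-2\alpha_k^2 .
\end{equation}
This is clear if $x_k=0$. If $\alpha_k>1/2$, the left side is at least $-1/8$ and the right side is at most $-3/8$. Otherwise \eqref{eq:y} gives $y_{k+1}\ge x_k+\alpha_k(1-2x_k-g_k)$. This lower bound is at most $1/2$, so it also holds for $x_{k+1}$. Using $x_{k+1}^2\ge x_k^2+2x_k(x_{k+1}-x_k)$, the left side of \eqref{eq:x} is at least $\alpha_kx_k(2-3x_k-2g_k)$. The claim follows.

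Multiply \eqref{eq:x} by $\Phi_{k+1}$ and sum. By \eqref{eq:parts}, \eqref{eq:four} and \eqref{eq:sq},
\[
\frac12\sum_k\lambda_kx_k\le\av{x^2}+\frac2\beta\av x+C\eps\le C\eps .
\]
Equation \eqref{eq:y} says that $-z=y+\beta\widetilde{y^+}$. Hence $z^+=z+(-z)^+\le z+y^++\widetilde{y^+}$, and so
\[
\av{z^+}\le4\eps+\sum_k\lambda_ky_k^+\le C\eps .
\]

\emph{Step 3: the multipliers are bounded.} Let $f(z)=e^z$ for $z\le0$ and $f(z)=1+z$ for $z\ge0$. This function is convex, with $f'(z)=f(z)-z^+\ge0$ and $(1+z)f'(z)\le f(z)$. Since $z_{k+1}=z_k+\alpha_k(g_k-1-z_k)$,
\[
f(z_{k+1})\ge(1-\alpha_k)f(z_k)+\alpha_kg_kf'(z_k)\ge m_kf(z_k)-\alpha_k\beta g_kz_k^+ .
\]
Thus $\Phi_kf(z_k)\le\Phi_{k+1}f(z_{k+1})+\omega_kz_k^+$. Iterating up to $n$ gives $\Phi_kf(z_k)\le1+\av{z^+}$. As $z_k\ge-1$, Step 2 shows that $\Phi_k\le\Lambda$ for an absolute constant $\Lambda$.

\emph{Step 4: conclusion.} Lemma \ref{lem:blocks} now applies. For $k\in T$, the Cauchy--Schwarz inequality gives $s_k\ge1/(2\sqrt{|I_k|})$. Hence
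\[
C\eps\ge\av s\ge\frac h{16}\sqrt{\frac h{384\Lambda n}},
\]
which is the assertion.
\end{proof}

The last result of this section concerns $\tau=h$. It shows that $\tau^2$ in Theorem \ref{thm:upper} cannot be replaced by a smaller power of $\tau$.

\begin{theorem}\label{thm:nomix}
There are absolute constants $h_0,c_0>0$ with the following property. Let $h\ge h_0$ and $\eps\in(0,1]$. Suppose that a schedule with arbitrary real weights has bias at most $\eps$ for every behaviour policy and every MDP with three states and three actions. Then $n\ge c_0h^4/\eps^2$.
\end{theorem}
\begin{proof}
The states are $-1,0,1$. State $-1$ is absorbing with reward zero. In every state, action $3$ leads to $-1$ with reward zero, and $\mu$ always plays it. The entries at $-1$ stay zero, so the second-step term vanishes and \eqref{eq:tsql} is Q-learning.

At state $1$, actions $1$ and $2$ stay there with reward one. Thus
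\[
u_k:=MQ_k(1)=h\Big(1-\prod_{t<k}(1-\alpha_t/h)\Big).
\]
At state $0$ all rewards are zero. Action $1$ stays at $0$ with probability $\beta$, and moves to each of $\pm1$ with probability $1/(2h)$. In the first MDP, action $2$ at state $0$ has the law of action $1$. In the second it has the law of action $3$. The two MDPs have the same $V^*$.

Let $y_k=Q_k(0,2)-Q_k(0,1)$ in the first MDP, so that $Ey_k^+=E|y_k|/2$. Define the coefficients $\lambda_k,\omega_k$ with $g_k=\beta$. Apply \eqref{eq:unroll} to $q_k=EQ_k(0,1)$, with $f_k=\beta u_k/(2h)$. The term $x_k$ is $Ey_k^+$ in the first MDP and zero in the second. Subtracting gives
\begin{equation}\label{eq:absy}
\av{E|y|}\le4\eps .
\end{equation}
Here $m_k=1-\alpha_k(1-\beta^2)\le1-\alpha_k/h$. Since $u_n\ge h-\eps$, we get $\Phi_0\le1/2$ and $\sum_k\lambda_k=(1-\Phi_0)/(1-\beta^2)\ge h/4$. So Lemma \ref{lem:blocks} applies with $\Lambda=1$. Fix $k\in T$. Then $u_t\ge h(1-e^{-1/192})$ for $t\in I_k$.

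Let $j_t,j_t'\in\{-1,0,1\}$ be the next states drawn for $(0,1)$ and $(0,2)$ in sweep $t$. Then $y_k=\beta\sum_{t<k}a_{kt}D_t$, where $D_t=MQ_t(j_t')-MQ_t(j_t)$. For $\phi\in(0,1]$ put $\chi=Ee^{\mathrm i\phi j_t}=1-(1-\cos\phi)/h$. Conditionally on the earlier sweeps,
\[
E\big[D_te^{\mathrm i\phi(j_t'-j_t)}\big]=\mathrm i\,\chi u_t\sin\phi/h,
\]
which is not random. Multiply $y_k$ by $\exp(\mathrm i\phi\sum_{t\in I_k}(j_t'-j_t))$ and take expectations. The terms before $I_k$ contribute zero, so
\[
E|y_k|\ge\beta\chi^{2|I_k|-1}\sin\phi\sum_{t\in I_k}a_{kt}\frac{u_t}h .
\]
Choose $\phi=\min\{1,\sqrt{h/(2|I_k|)}\}$. Then $\chi^{2|I_k|}\ge1-|I_k|\phi^2/h\ge1/2$, and hence $E|y_k|\ge\min\{1,h/\sqrt n\}/C$. Summing over $T$ in \eqref{eq:absy} gives $h\min\{1,h/\sqrt n\}\le C\eps$. For large $h_0$ the minimum must be $h/\sqrt n$, and the result follows.
\end{proof}

\begin{remark}
For a fixed schedule, $E[MQ_n(i)]$ is continuous in $\mu$. Both lower bounds therefore remain true if one considers only behaviour policies that give every action positive probability.
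\end{remark}

\section{Example: The Roulette Problem}
The roulette benchmark in \cite{leepowell,tsql} has one state and many actions. We treat it analytically, with rewards in $[0,1]$. The second step now shifts the mean targets of all actions equally, so the obstruction in problem (c) above is absent. No reversal is needed: it is enough to change the sign of the weight once.

\begin{theorem}\label{thm:roulette}
Let $|S|=1$, $h\ge4$ and $\eps\in(0,1]$. Put
\[
\alpha=\frac{\eps^2}{32h^2\log(2|A|)},\qquad L=\Big\lceil\frac4\alpha\log\frac{8h}\eps\Big\rceil .
\]
There is $\theta\in[0,1]$, independent of the rewards and of $\mu$, with the following property. With step size $\alpha$, run $L$ sweeps with weight $-1$ and then $L$ sweeps with weight $\theta$. Then $E|MQ_{2L}-V^*|\le\eps$. In contrast, for $|A|=3$ and $h\ge h_0$, Q-learning with any deterministic step sizes needs $c_0h^3/\eps^2$ sweeps to guarantee bias at most $\eps$.
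\end{theorem}
\begin{proof}
Telescoping $\Phi_k-\Phi_{k+1}=\lambda_k(\beta^2\theta_k-1/h)$ gives
\begin{equation}\label{eq:sum}
\beta^2\sum_k\lambda_k\theta_k=\Phi_0-1+\frac1h\sum_k\lambda_k,\qquad \Phi_L-1\le\sum_k\lambda_k .
\end{equation}
For $\theta=0$ the identity shows that $\sum_k\lambda_k\le h$. For $\theta=1$ we have $\Phi_L\ge(1+5\alpha/16)^L\ge8h$, so $\sum_k\lambda_k\ge h$. By continuity, choose $\theta$ with $\sum_k\lambda_k=h$. Then $\Phi_L\le2h$, and $\Phi_0\le2h(1-3\alpha/4)^L\le\eps/4$.

Let $z(a)$ be the filter of the samples $c'+\beta\theta_kc''$ drawn for action $a$. The difference $Q_k(a)-z_k(a)$ does not depend on $a$, so \eqref{eq:unroll} gives $MQ_{2L}=\av{\max_az(a)}$. Let $\bar c$ be the mean reward under $\mu$. By \eqref{eq:parts} and \eqref{eq:sum},
\[
\av{\max_aEz(a)}=h\max_ac(a)+\beta\bar c\sum_k\lambda_k\theta_k=V^*+\bar c\,\Phi_0/\beta .
\]
Each sample ranges over an interval of length at most $2$, and $\sum_ta_{kt}^2\le\alpha$. Hoeffding's lemma gives
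\[
E\max_a|z_k(a)-Ez_k(a)|\le\sqrt{2\alpha\log(2|A|)}=\frac\eps{4h}.
\]
Since $\sum_k\omega_k=h+\Phi_0\le2h$, the expected error is at most $\eps/3+\eps/2$.

For Q-learning, $\Phi_k\le1$ holds automatically. Step 4 of the proof of Theorem \ref{thm:threshold} then needs only problems (a) and (d), which never leave state $0$.
\end{proof}

Extended by zeros, these weights are bounded by one, nonincreasing in modulus and summable, as \cite{tsql} requires.

\section{Conclusion}
On mixing MDPs, deterministic weights alone make two-step Q-learning optimal in the horizon and the accuracy, up to logarithms, for every behaviour policy. They can do so only if some weight lies below $-1/\beta$, and one such weight is enough. The schedule is a theoretical construction. It needs a bound on the mixing time, its guarantee concerns the final sweep, and it assumes exact arithmetic on entries that may grow to $e^{O(\ell^2)}$. We have not proved a matching lower bound for mixing times strictly between a constant and $h$. It also remains open whether the same gain is possible when entries are updated one at a time, without freezing the table during a sweep.

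\end{document}
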